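# Self-Conditioned Transformers Trained by SGD Generate Multi-Token GMMs in Total Variation

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion transformer is trained to denoise, but its purpose is to generate. Li, Min and Vidal (2026) showed that population gradient descent brings one attention layer close to the Bayes denoising risk, per coordinate, on a multi-token Gaussian mixture. Such a bound does not imply that the sampler reproduces the dependence between tokens. We prove an end-to-end guarantee for one multi-head softmax layer with *self-conditioning*, in which the sampler feeds each estimate of the clean data into its next step. For every fixed number of patterns, stochastic gradient descent (SGD) on the denoising loss yields a sampler within total variation $\varepsilon$ of the data, using polynomial time and polynomially many samples. The token labels may follow any Markov model on an unknown tree, with arbitrarily strong interactions, and the unknown patterns may overlap. The same network learns the mixture of Li, Min and Vidal, as well as dense high-temperature Potts models. No denoiser that is linear in polynomially many fixed features has this guarantee. The proof rests on a convergence theorem for arbitrary data and smooth architectures: with self-conditioning, a layer only needs to represent a monotone equation that the Bayes denoiser solves.

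## 1 Introduction

Denoising diffusion probabilistic models (DDPMs) generate data by repeatedly calling a learned denoiser (Ho et al., 2020). That denoiser is now commonly a transformer (Peebles & Xie, 2023). A complete account of this method must cover optimization, generalization and sampling together.

Li, Min and Vidal (2026) analyzed the optimization step. Their data consist of $P$ tokens in $\mathbb R^d$, each a noisy copy of one of $M$ orthogonal patterns. They show that one attention head learns to average tokens with the same pattern. They leave open multi-head models with richer relations among tokens, training from samples, and sampling.

These problems need a stronger error criterion. A linear map already denoises optimally in the $d-M$ directions orthogonal to the patterns. Its excess noise-prediction risk per coordinate is therefore at most $M/d$, although it ignores all dependence between tokens. Generation requires a small *total* error. The denoiser must then combine evidence from all tokens, possibly along long chains of dependence. We address two questions.

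> **(Q1)** Can a transformer, trained by gradient steps on polynomially many samples, generate dependent tokens with the correct joint law?
>
> **(Q2)** How can training find the required inference procedure when neither that procedure nor the dependence graph is built into the network?

| Work | Network | Training | Data | Guarantee |
|---|---|---|---|---|
| Shah et al. (2023) | Mixture-shaped | Gradient descent, warm start beyond two components | One token | Parameter recovery |
| Mei & Wu (2023) | ResNet | Risk minimizer assumed | Graphical models | KL per coordinate |
| Li et al. (2026) | One attention head | Population gradient descent | Shared subset of patterns | Loss per coordinate |
| Fu et al. (2026) | Transformer | Approximate minimizer assumed | In-context tasks | Total variation |
| This paper | One self-conditioned layer | SGD from samples | Unknown tree, shared subset, dense Potts | Total variation |

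*Table 1: Guarantees for learned diffusion denoisers.*

### 1.1 Main Contributions

1. **An end-to-end guarantee (Theorem 1).** One network and one algorithm learn three families of multi-token mixtures in total variation. The tree family includes nonstationary hidden Markov models whose tokens appear in an unknown order. To our knowledge, this is the first polynomial-time guarantee in total variation for a gradient-trained diffusion transformer with dependent tokens.

2. **A general convergence theorem for self-conditioning (Theorem 2).** SGD approaches the Bayes risk whenever some direction in weight space moves every estimate toward the Bayes denoiser. We assume nothing about contractivity of the trained network or existence of its fixed points.

3. **A separation from fixed features (Theorem 3).** Already for two patterns, denoisers that are linear in fixed features need superpolynomially many of them.

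### 1.2 Related Work

**Theory of diffusion models.** Mei and Wu (2023) and Mei (2024) approximate denoisers of graphical models by unrolling variational inference or belief propagation, and they assume that the empirical risk is minimized. Fu et al. (2026) similarly assume approximate minimization. Wu and Cai (2026) construct transformers for inference on latent trees in masked diffusion. Training has been analyzed for single-token mixtures (Shah et al., 2023), in the tangent-kernel regime (Han et al., 2024), and for random features (Bonnaire et al., 2025). Gabet et al. (2026) represent a mixture denoiser exactly by attention and study its training numerically. Tree models can be learned by specialized algorithms (Chow & Liu, 1968; Mossel & Roch, 2006). Our result is that generic diffusion training learns them too.

**Self-conditioning and learned inference.** Self-conditioning is due to Chen et al. (2023). Bai and Melas-Kyriazi (2024) reuse fixed-point solutions across diffusion steps. Yoo et al. (2026) interpret self-conditioning as a fixed-point iteration, which converges if the network is contractive. Training on a network's own detached states appears in message-passing inference machines (Ross et al., 2011) and in recycling (Jumper et al., 2021). Section 4.3 credits the tools used in our proof.

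## 2 Problem Formulation

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $e_i$ for standard basis vectors.

**Data distribution.** Let $P,M\ge2$, and let $A=[\mu_1,\dots,\mu_M]\in\mathbb R^{d\times M}$ contain the patterns. A data point $X^0=[x_1^0,\dots,x_P^0]$ is drawn by sampling labels $Y\in[M]^P$ and then, independently, $x_p^0\sim\mathcal N(\mu_{Y_p},\rho^2I)$.

**Definition 1.** For $R\ge2$, the mixture is *$R$-regular* if

- $\|\mu_u\|\le R$ for all $u$, and $1/R\le\rho\le R$;
- $\|Ac\|\ge\|c\|/R$ whenever $\mathbf 1^\top c=0$;
- $P^{-1}\sum_p\Pr(Y_p=u)\ge1/R$ for all $u$. In particular, $M\le R$.

We consider three families.

**(a) Trees.** For a tree on $[P]$ with root $o$ and parent map $\mathrm{pa}$,
$$\Pr(Y=y)=Q_o(y_o)\prod_{p\ne o}Q_p(y_{\mathrm{pa}(p)},y_p).$$
The root law and the stochastic matrices $Q_p$ are arbitrary and may contain zeros.

**(b) Shared subsets** (Li et al., 2026). The patterns are orthogonal with common norm $R_0$. Fix $K\in[M]$ and a law $\tilde\pi$ on $[M]$ with least entry $\pi_{\min}>0$. Draw a uniform $K$-subset $B\subseteq[M]$. The labels are i.i.d. from $\pi_B=\tilde\pi(\cdot\mid B)$.

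**(c) Potts models.** Let $e(y)=(e_{y_1},\dots,e_{y_P})\in\mathbb R^{MP}$. For arbitrary laws $Q_p$ on $[M]$,
$$\Pr(Y=y)\propto \exp\big(\tfrac12\langle e(y),Je(y)\rangle\big)\prod_pQ_p(y_p).$$
Here $J$ is symmetric with zero diagonal blocks. Its $p$-th block row is $J_p\in\mathbb R^{M\times MP}$.

The learner knows $d,P,M,R$ and observes only copies of $X^0$.

**Forward process.** For $T\ge\Lambda\ge2$, set $\bar\alpha_0=1$ and
$$\bar\alpha_t=\Big(1-\frac1\Lambda\Big)\frac{T-t}{T-1},\qquad \alpha_t=\frac{\bar\alpha_t}{\bar\alpha_{t-1}},\qquad s_t=\sqrt{\bar\alpha_t}\qquad(t\in[T]).$$
The forward chain is $X^t=\sqrt{\alpha_t}X^{t-1}+\sqrt{1-\alpha_t}E^t$, with independent standard Gaussian $E^t$. The Bayes denoiser is $D_t(X)=\mathbb E[X^0\mid X^t=X]$.

**Learning model.** The network receives noisy tokens $X$, a previous estimate $Z=[z_1,\dots,z_P]$, and the time $t$. Estimates lie in $\mathcal K=\{Z:\max_p\|z_p\|\le\Lambda\}$, and $\mathrm{clip}$ denotes Euclidean projection onto $\mathcal K$.

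The token embedding is fixed before training. The rows of $\Pi\in\mathbb R^{M\times d}$ are the top $M$ unit eigenvectors of the empirical token second moment, computed from $n_0$ separate samples. We pad with zero rows if $d<M$. With $\bar x=P^{-1}\sum_px_p$, put
$$\xi_p=(s_t,\Pi x_p,\Pi z_p,\Pi\bar x),\qquad \Omega=[0,s_1]\times[-\Lambda,\Lambda]^{3M}.$$
Place a regular grid on $\Omega$ with $n$ points per axis. Let $\phi(\xi)$ be the vector of multilinear interpolation weights of the point of $\Omega$ nearest to $\xi$. These weights are nonnegative and sum to one. The embedded tokens are
$$h_p=e_p\otimes\phi(\xi_p)\otimes(1,x_p,z_p),\qquad H=[h_1,\dots,h_P].$$

The model is a residual attention layer with one head per output coordinate:
$$f(\Psi;X,Z,t)_{j,p}=Z_{j,p}+V_j^\top H\,\mathrm{softmax}(H^\top W_jh_p),\qquad j\in[d].\tag{1}$$
All of $\Psi=(W_j,V_j)_{j\le d}$ is trained. The initialization $\Psi_0$ is $W_j=0$ and $V_j=\mathsf c\otimes\mathbf 1\otimes(1,0,0)$, where $\mathsf c=(1-P,1,\dots,1)$. Then $V_j^\top h_q=\mathsf c_q$ and $\sum_q\mathsf c_q=0$, so $f(\Psi_0;X,Z,t)=Z$.

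**Training objective and algorithm.** Along a path $X^T,\dots,X^1$, define
$$Z^{T+1}=0,\qquad Z^t=\mathrm{clip}\,f(\Psi;X^t,Z^{t+1},t).\tag{2}$$
At iteration $k$, draw a fresh $X^0$, its forward path, and a uniform $t\in[T]$. Compute $Z^{t+1}$ from (2) using $\Psi_k$, and update
$$\Psi_{k+1}=\Psi_k-\eta g_k,\qquad g_k=\nabla_\Psi\tfrac12\|f(\Psi;X^t,Z^{t+1},t)-X^0\|^2\Big|_{\Psi=\Psi_k}.\tag{3}$$
This is the DDPM loss in its clean-data prediction form. As usual in self-conditioning, no gradient passes through $Z^{t+1}$. The output $\hat\Psi$ is uniform among $\Psi_0,\dots,\Psi_{S-1}$.

**Sampling and score matching.** Let $q(\cdot\mid X^t,X^0)$ be the Gaussian conditional law of $X^{t-1}$. The sampler draws $\hat X^T\sim\mathcal N(0,I)$. For $t=T,\dots,2$, it computes $\hat Z^t$ by (2) and draws $\hat X^{t-1}\sim q(\cdot\mid\hat X^t,\hat Z^t)$. It returns $\hat X^1$. This is the standard self-conditioned sampler, with one network call per step.

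We measure denoising error along the forward path by
$$\mathcal E(\Psi)=\frac1T\sum_{t=1}^T\omega_t\,\mathbb E\|Z^t-D_t(X^t)\|^2,\qquad\omega_t=(1-\bar\alpha_t)^{-2}.$$
The score is $(s_tD_t(X)-X)/(1-\bar\alpha_t)$. Hence $\mathcal E$ bounds both the score-matching error and the excess noise-prediction loss. It is not divided by $dP$.

## 3 Main Theoretical Results

**Theorem 1 (Training and generation).** Let $\varepsilon\in(0,1)$ and $N=\lceil dPR/\varepsilon\rceil$. There are hyperparameters depending only on $(N,M)$, with
$$\Lambda,n,n_0=N^{O(1)},\qquad T,S,\eta^{-1}=N^{O(M)},$$
such that the following holds. Suppose the data are $R$-regular and belong to one of these classes:

- family (a), with no further condition;
- family (b), with $P\ge C_\rho\,\varepsilon^{-2}\pi_{\min}^{-6}(M+\log(PR))^3$, where $C_\rho$ depends only on $\rho$;
- family (c), with $\|J\|_{\rm op}\le1/2$ and $\sum_p\|J_p\|_{\rm op}^4\le\varepsilon^2/(512R^8)$.

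Then, in expectation over training,
$$\mathbb E\,\mathcal E(\hat\Psi)\le\varepsilon^2,\qquad \mathbb E\,\mathrm{TV}\big(\mathrm{Law}(X^0),\mathrm{Law}(\hat X^1\mid\Pi,\hat\Psi)\big)\le2\varepsilon.$$
The numbers of parameters, samples and arithmetic operations are $N^{O(M)}$.

**Trees.** There is no condition on degree, diameter or decay of correlations. Each edge may carry a different relation. The data can have $M^P$ Gaussian components, and these may overlap so much that individual labels cannot be recovered.

**Number of tokens.** In family (b), the required $P$ depends only logarithmically on the pattern norm. This covers patterns whose norm is polynomial in $d$, as in Li et al. (2026). The conclusion now controls the full joint law, including the choice of a common subset of patterns.

**Graphs with cycles.** In family (c), take any $\Delta$-regular graph whose edge blocks have operator norm at most $1/(2\Delta)$. Both conditions hold once $\Delta\ge6R^4\sqrt P/\varepsilon$.

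Theorem 1 follows from a result that involves neither mixtures nor attention.

**Definition 2.** A field $G(X,Z,t)$ is a *certificate with slack $\delta$* if there are functions $\delta_t\ge0$ with $T^{-1}\sum_t\mathbb E\,\delta_t(X^t)\le\delta$ and
$$\langle G(X,Z,t),D_t(X)-Z\rangle\ge\omega_t\|D_t(X)-Z\|^2-\delta_t(X)\tag{4}$$
for all $X$, $t$ and $Z\in\mathcal K$.

Write $\dot f[w]$ for the derivative of $f$ at $\Psi_0$ in the parameter direction $w$.

**Theorem 2 (Convergence of self-conditioned training).** Let $X^0$ have any law, and let $\mathcal K\ni0$ be closed and convex. Let $f$ be any measurable model that is $C^2$ in $\Psi$ and satisfies $f(\Psi_0;X,Z,t)=Z$. For $\varepsilon_0\in(0,1)$ and $L\ge2$, put $r=\varepsilon_0^2/(2000L^6)$. Assume:

1. For $\|\Psi-\Psi_0\|\le1$ and $Z\in\mathcal K$, the first two $\Psi$-derivatives of $f$ have operator norm at most $\beta(X)$.
2. Each of $\sup_{\mathcal K}\|Z\|$, $\omega_t$, $\|X^0\|_{L^4}$ and $\|\beta(X^t)\|_{L^4}$ is at most $L$. Also $\|\mathrm{dist}(X^0,\mathcal K)\|_{L^2}\le r$.
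3. For some $\|w\|\le L$, the field $\dot f[w]$ is a certificate with slack $\delta$.

If $T\ge r^{-2}$, $\eta=r^2/L^2$ and $S=\lceil\varepsilon_0/(400L^5\eta)\rceil$, then algorithm (3) satisfies
$$\mathbb E\,\mathcal E(\hat\Psi)\le\delta+\varepsilon_0.$$

The algorithm never uses $w$. The next theorem shows that regression on a fixed feature map cannot replace it.

**Theorem 3 (Fixed features fail).** For each $k\ge1$ there is $c_k>0$ with the following property. Let $d=1$, $M=2$, $P>k$ and $T\ge10$. For each $t$, fix a linear space $\mathcal F_t$ of measurable functions of $(X^t,\dots,X^T)$, with $\dim\mathcal F_t\le c_k\binom{P-1}{k}$. Then there is a $2$-regular tree mixture on which every denoiser with $z_1^t\in\mathcal F_t$ for all $t$ has $\mathcal E\ge c_k$.

Since $k$ is arbitrary, no $\mathrm{poly}(P,1/\varepsilon)$ fixed features achieve error $\varepsilon^2$ on all tree mixtures. This applies in particular to a polynomial-size denoiser linearized at a data-independent initialization.

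## 4 In-Depth Analysis of Training With Self-Conditioning

### 4.1 Why Does SGD Converge?

The input $Z^{t+1}$ changes with the weights, so (3) need not descend any fixed objective. Two inequalities replace a landscape analysis.

**Proposition 1.** Under the assumptions of Theorem 2, let $\|\Psi-\Psi_0\|\le r$, and let $g$ be the stochastic gradient at $\Psi$. Then $\mathbb E\|g\|^2\le9L^4$, and
$$-\mathbb E\langle g,\Psi-\Psi_0\rangle\le6L^2r^2,\tag{5}$$
$$-\mathbb E\langle g,w\rangle\ge\mathcal E(\Psi)-\delta-7L^3r.\tag{6}$$

To first order, the left side of (5) is half the improvement in squared error made by one network call. Every call has the same target $X^0$ and starts from the previous output. The improvements therefore telescope, and their average is at most $L^2/T$, whatever the weights are. Thus SGD has almost no outward drift. By (6), however, a large error forces steady motion along $w$. These facts are compatible only if the average error is small.

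### 4.2 What Must One Attention Layer Represent?

From now on, $\mathrm{poly}$ denotes a quantity bounded by $\Lambda^{O(1)}$, with an absolute exponent. We call a field *pairwise* if
$$G_p(X,Z,t)=\sum_{q=1}^P G_{pq}(\xi_p,\xi_q)\,(1,x_p,z_p),$$
where the matrix-valued functions $G_{pq}$ are $\mathrm{poly}$-bounded and $\mathrm{poly}$-Lipschitz on $\Omega^2$. Derivatives of (1) in the query-key matrices approximate every pairwise field.

**Proposition 2.** There is an absolute constant $c\ge1$ with the following property. Suppose $\Lambda\ge N^4$, $T\ge PR^2$ and $\|A-\Pi^\top\Pi A\|_{\rm op}\le\Lambda^{-c}$. Then every distribution in Theorem 1 has a pairwise certificate with slack $\varepsilon^2/4$.

On a tree, each output of the Bayes denoiser can depend on every token. But the posterior marginals minimize a convex free energy with one term per edge. Its negative gradient is pairwise and points toward those marginals. One layer can represent this gradient, and the sampler's steps supply the depth needed to follow it.

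### 4.3 Proof Idea, Technical Novelty, and Limitations

**Proof idea.** Proposition 2 provides a certificate, and Lemma 2 realizes it as $\dot f[w]$. Theorem 2 then bounds $\mathcal E$. Lemma 3 converts this bound to total variation.

**Technical novelty.** Comparing norm growth with progress in a fixed direction is the perceptron argument (Novikoff, 1962), extended to monotone links by Kakade et al. (2011). The telescoping step comes from online gradient descent (Zinkevich, 2003). It also underlies the use of expected solutions in place of fixed points (Zhang et al., 2025). The tree free energy is Bethe's (see Wainwright & Jordan, 2008). What is new is that self-conditioning supplies the telescoping across noise levels, while the free energy supplies the direction of progress.

**Limitations and possible extensions.** The exponent grows with $M$, and the embedding is fixed and wide. The bounds do not describe practical model sizes. Training makes one pass over the data and runs the full recursion (2), whereas Chen et al. (2023) train with at most one extra call.

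The weights stay near initialization, so each individual call is nearly linear in them. The advantage over fixed features comes from composing the calls. We prove that the predictions converge, and make no claim that the weights identify the tree. General sparse graphs with cycles, and trees with nodes that emit no token, remain open.

## 5 Conclusion

For a fixed number of patterns, one self-conditioned attention layer trained by SGD learns to generate several families of dependent token mixtures in polynomial time. The training argument holds for general data. Extending it to a new family requires a certificate that the chosen architecture can represent.

---

Appendix A states the supporting lemmas. Appendix B proves the main results, and Appendix C proves the lemmas.

## A Preliminaries

In this section the data are $R$-regular and $T\ge\Lambda\ge N^4$. Put
$$\sigma_t^2=1-s_t^2+\rho^2s_t^2,\qquad a_t=\frac{\rho^2s_t}{\sigma_t^2},\qquad b_t=\frac{1-s_t^2}{\sigma_t^2},\qquad \ell_p(u)=\frac{s_t\langle\mu_u,x_p\rangle-s_t^2\|\mu_u\|^2/2}{\sigma_t^2}.$$
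Given $Y$, the tokens of $X^t$ are independent with laws $\mathcal N(s_t\mu_{Y_p},\sigma_t^2I)$. The posterior of $Y$ given $X^t=X$ is therefore its prior tilted by $\exp\sum_p\ell_p(y_p)$. If $m_p\in\mathbb R^M$ is the posterior marginal of $Y_p$, Gaussian conditioning gives
$$D_t(X)_p=a_tx_p+b_tAm_p.\tag{7}$$

We have $R^{-1}\le\sigma_t\le R$ and $\omega_tb_t^2=\sigma_t^{-4}\le R^4$. As functions of $s_t\in[0,s_1]$, the scalars $a_t,b_t,b_t^{-1},\sigma_t^{-2},\omega_t$ are $\mathrm{poly}$-bounded and $\mathrm{poly}$-Lipschitz. Every fixed moment of $\|X^t\|$ and $\|\ell\|$ is $\mathrm{poly}$. For $0\le t\le T$, Gaussian concentration gives
$$\Pr(X^t\notin\mathcal K)\le P\exp\big(-(\Lambda/R-1-\sqrt d)^2/2\big)\le Pe^{-\Lambda}.\tag{8}$$

**Lemma 1 (Embedding).** For each constant $c$, some $n_0=\mathrm{poly}$ ensures $\|A-\Pi^\top\Pi A\|_{\rm op}\le\Lambda^{-c}$ with probability at least $1-\Lambda^{-c}$.

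**Lemma 2 (Attention).** Model (1) satisfies assumption 1 of Theorem 2 with $\beta(X)=\mathrm{poly}\cdot(1+\|X\|)^5$. If there is a pairwise certificate with slack $\delta$, then for some $\|w\|\le\mathrm{poly}\cdot n^{3M+1}$, the field $\dot f[w]$ is a certificate with slack $\delta+\mathrm{poly}\cdot(n^{-1}+e^{-\Lambda/2})$.

**Lemma 3 (Sampling).** For every $\Psi$,
$$\mathrm{TV}\big(\mathrm{Law}(X^0),\mathrm{Law}(\hat X^1)\big)\le\frac{\sqrt{dP}R^2}{\Lambda}+\sqrt{\mathcal E(\Psi)+\frac{\Lambda^2\,\mathbb E\|X^0\|^2}{T}}.$$

**Lemma 4 (From labels to tokens).** Assume $\|A-\Pi^\top\Pi A\|_{\rm op}\le1/(2R)$. Let
$$\Gamma_p(v)=\ell_p+\sum_q\Gamma_{pq}(v_p,v_q),$$
where the $\Gamma_{pq}$ do not depend on $(X,t)$, are $\mathrm{poly}$-Lipschitz, and are $\mathrm{poly}$-bounded at zero. Suppose $1/\mathrm{poly}\le\kappa\le1$, $\delta'_t\ge0$, and
$$\langle\Gamma(v),m-v\rangle\ge\kappa\|m-v\|^2-\delta'_t(X)\tag{9}$$
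for all $X,t$ and all $v\in\mathbb R^{MP}$ with $\mathbf 1^\top v_p=1$ for each $p$. Then there is a pairwise certificate with $\delta_t=MR^6\delta'_t/\kappa$.

For a proper closed convex function $\Phi$, let $\Phi^\tau(y)=\min_{y'}\{\Phi(y')+\|y-y'\|^2/(2\tau)\}$ be its Moreau envelope. This envelope is convex and at most $\Phi$. Its gradient is $1/\tau$-Lipschitz and equals $(y-y')/\tau$, where $y'$ is the minimizer.

**Lemma 5 (Smoothing).** For all $y,\varsigma$ and all $y^*\in\operatorname{dom}\Phi$, the minimizer $y'$ satisfies
$$\langle\varsigma-\nabla\Phi^\tau(y),y^*-y\rangle\ge\big[\Phi(y')-\Phi(y^*)-\langle\varsigma,y'-y^*\rangle\big]+\frac{\|y-y'\|^2}{4\tau}-\tau\|\varsigma\|^2.$$

**Lemma 6 (Mean-field equation).** In family (c) with $\|J\|_{\rm op}\le1/2$, we have $m_p(u)\propto Q_p(u)e^{\theta_p(u)}$, where
$$\theta_p=\ell_p+J_pm+\mathrm{err}_p,\qquad\|\mathrm{err}_p\|_\infty\le2\|J_p\|_{\rm op}^2.$$

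## B Proof of Main Theorems

### B.1 Proof of Proposition 1

Write $U=\Psi-\Psi_0$, $Z=Z^{t+1}$, $F=f(\Psi;X^t,Z,t)$ and $\beta=\beta(X^t)$. Expectations include the uniform choice of $t$. Taylor's theorem gives
$$\|F-Z\|\le\beta r,\qquad\|F-Z-\dot f[U]\|\le\beta r^2/2.$$
Since $\|g\|\le\beta(L+\beta+\|X^0\|)$, Hölder's inequality gives $\mathbb E\|g\|^2\le9L^4$.

For a fixed direction $v$, we have $\langle g,v\rangle=\langle\partial_\Psi f[v],F-X^0\rangle$. Replacing $F$ by $Z$, and then the derivative by its value at $\Psi_0$, gives
$$\mathbb E\big|\langle g,v\rangle-\langle\dot f[v],Z-X^0\rangle\big|\le r\|v\|\,\mathbb E\big[\beta^2+\beta\|Z-X^0\|\big]\le3L^2r\|v\|.\tag{10}$$

*Proof of (5).* Expanding $\|F-X^0\|^2$ yields
$$2\langle\dot f[U],X^0-Z\rangle\le\|Z-X^0\|^2-\|F-X^0\|^2+r^2\big(\beta^2+\beta\|Z-X^0\|\big).$$
Because $Z^t=\mathrm{clip}\,F$, we have $\langle F-Z^t,Z^t-\mathrm{clip}\,X^0\rangle\ge0$ and $\|F-Z^t\|\le\beta r$. Therefore
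$$\|F-X^0\|^2\ge\|Z^t-X^0\|^2-2\beta r\,\mathrm{dist}(X^0,\mathcal K).$$
The differences $\|Z^{t+1}-X^0\|^2-\|Z^t-X^0\|^2$ sum over $t$ to at most $\|X^0\|^2$. Averaging and using (10),
$$-2\,\mathbb E\langle g,U\rangle\le L^2/T+3L^2r^2+2Lr^2+6L^2r^2\le12L^2r^2.$$

*Proof of (6).* The state $Z$ is a function of $X^{t+1},\dots,X^T$. By the Markov property, $\mathbb E[X^0\mid X^t,\dots,X^T]=D_t(X^t)$. Hence (4) gives
$$\mathbb E\langle\dot f[w],X^0-Z\rangle=\mathbb E\langle\dot f[w],D_t-Z\rangle\ge\mathbb E\,\omega_t\|D_t-Z^{t+1}\|^2-\delta.$$
Projection is nonexpansive, so $\|Z^t-Z^{t+1}\|\le\beta r$. Replacing $Z^{t+1}$ by $Z^t$ thus changes the last expectation by at most $L\,\mathbb E[\beta r(2L+2\|D_t\|)]\le4L^3r$. Equation (10) contributes a further $3L^3r$. ∎

### B.2 Proof of Theorem 2

Let $\vartheta=\eta S$, so that $\varepsilon_0/(400L^5)\le\vartheta\le\varepsilon_0/(200L^5)$. Put $U_k=\Psi_k-\Psi_0$. Let $k_*$ be the smaller of $S$ and the first $k$ with $\|U_k\|>r$. On the event $k<k_*$, which is determined before $g_k$ is drawn, Proposition 1 gives
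$$\mathbb E\big[\|U_{k+1}\|^2-\|U_k\|^2\mid\Psi_0,\dots,\Psi_k\big]\le12\eta L^2r^2+9\eta^2L^4=21\eta L^2r^2.$$
Summing and applying Markov's inequality,
$$\mathbb E\|U_{k_*}\|^2\le21\vartheta L^2r^2\le r^2,\qquad\Pr(k_*<S)\le21\vartheta L^2.$$
Summing (6) over the same iterations gives
$$Lr\ge\mathbb E\langle w,U_{k_*}\rangle\ge\eta\,\mathbb E\sum_{k<k_*}\mathcal E(\Psi_k)-\vartheta(\delta+7L^3r).$$
Clipping ensures $\mathcal E(\Psi)\le4L^3$ for every $\Psi$, which handles the iterations $k\ge k_*$. Therefore
$$\mathbb E\,\mathcal E(\hat\Psi)\le\delta+7L^3r+\frac{Lr}{\vartheta}+84\vartheta L^5\le\delta+(0.01+0.2+0.42)\,\varepsilon_0.\qquad∎$$

### B.3 Proof of Proposition 2

**Family (a).** Set $\mathrm{pa}(o)=o$, and regard $Q_o$ as a stochastic matrix whose rows all equal the root law. The root is not counted among its own children. From the leaves upward, define
$$\theta_p=\ell_p+\sum_{q\text{ child of }p}\psi_q,\qquad\psi_p(u)=\log\sum_{u'}Q_p(u,u')e^{\theta_p(u')},$$
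and let $Q_p^*(u,u')=Q_p(u,u')e^{\theta_p(u')-\psi_p(u)}$.

Summing out subtrees shows that the posterior is the Markov model with transitions $Q_p^*$. Treating marginals as row vectors, we get $m_p=m_{\mathrm{pa}(p)}Q_p^*$, and every row of $Q_o^*$ equals $m_o$. Since each $Q_p$ is stochastic, induction over subtrees gives
$$\|\psi_p\|_\infty\le\|\theta_p\|_\infty\le\sum_q\|\ell_q\|_\infty.\tag{11}$$

For probability vectors $v',v''$, define
$$\Phi_p(v',v'')=\min_\pi\ \mathrm{KL}\big(\pi\,\big\|\,(v'(u)Q_p(u,u'))_{u,u'}\big),$$
where $\pi$ ranges over couplings of $v'$ and $v''$. Set $\Phi_p=\infty$ elsewhere. Relative entropy is jointly convex and lower semicontinuous, and the minimization is over a compact set. Hence $\Phi_p$ is closed and convex.

With $\varsigma_p=(-\psi_p,\theta_p)$, data processing and Pinsker's inequality give
$$\Phi_p(v',v'')-\langle\varsigma_p,(v',v'')\rangle=\min_\pi\mathrm{KL}\big(\pi\,\big\|\,(v'(u)Q^*_p(u,u'))_{u,u'}\big)\ge\tfrac12\|v''-v'Q_p^*\|_1^2.\tag{12}$$
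The left side vanishes at $y_p^*=(m_{\mathrm{pa}(p)},m_p)$. In particular, $\Phi_p$ is proper.

Take $\tau\le1/(4M)$, write $y_p=(v_{\mathrm{pa}(p)},v_p)$, and define
$$\Gamma(v)=\ell-\nabla_v\sum_p\Phi_p^\tau(y_p).$$
The vector $\psi_o$ is constant and $\mathbf 1^\top(m_o-v_o)=0$. The recursion for $\theta_p$ therefore gives $\sum_p\langle\varsigma_p,y_p^*-y_p\rangle=\langle\ell,m-v\rangle$. Consequently
$$\langle\Gamma(v),m-v\rangle=\sum_p\langle\varsigma_p-\nabla\Phi_p^\tau(y_p),y_p^*-y_p\rangle.$$

Let $\chi_p=\|v_p-v_{\mathrm{pa}(p)}Q_p^*\|_1$. Stochastic matrices do not expand the $\ell_1$ norm. Thus, for any $y'=(v',v'')$,
$$\chi_p^2\le2\|v''-v'Q_p^*\|_1^2+4M\|y_p-y'\|^2.$$
Lemma 5 and (12) now yield
$$\langle\Gamma(v),m-v\rangle\ge\tfrac14\sum_p\chi_p^2-\tau\sum_p\|\varsigma_p\|^2.$$

At the root, $\|v_o-m_o\|_1=\chi_o$. Elsewhere, $\|v_p-m_p\|_1\le\chi_p+\|v_{\mathrm{pa}(p)}-m_{\mathrm{pa}(p)}\|_1$. Hence $\|v_p-m_p\|_1\le\sum_q\chi_q$ for all $p$, and $\|v-m\|^2\le P^2\sum_q\chi_q^2$. Together with (11), this proves (9) with
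$$\kappa=\frac1{4P^2},\qquad\delta'_t=2\tau MP\Big(\sum_q\|\ell_q\|_\infty\Big)^2.$$
Take $\tau$ to be a sufficiently large negative power of $\Lambda$. Lemma 4 then gives slack at most $\varepsilon^2/4$.

**Family (b).** Fix $t$ and omit it from the notation. Put $\theta_B=A\pi_B$, and let $m_p^B(u)\propto\pi_B(u)e^{\ell_p(u)}$. If $\gamma$ is the posterior law of $B$, then $m_p=\sum_B\gamma_Bm_p^B$.

Consider a surrogate model in which, given $B$, all tokens are i.i.d. $\mathcal N(s\theta_B,\sigma^2I)$. Its posterior is
$$\tilde\gamma_B\propto\exp\Big(\frac P{\sigma^2}\big(s\langle\theta_B,\bar x\rangle-s^2\|\theta_B\|^2/2\big)\Big).$$
Define $\tilde D_p=ax_p+b\sum_B\tilde\gamma_BAm_p^B$. By (7),
$$\omega\|\tilde D-D\|^2\le\sigma^{-4}PR_0^2\|\gamma-\tilde\gamma\|_1^2.\tag{13}$$
With $\iota=s^2R_0^2/\sigma^2$, we claim that
$$\mathbb E\|\gamma-\tilde\gamma\|_1^2\le\min\Big\{32P\iota^2,\ 2^{M+2}\exp\Big(-\frac{P\pi_{\min}^2\,\iota}{8(1+\iota)}\Big)\Big\}.\tag{14}$$

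The first bound is trivial if $\iota>1/4$. Otherwise, fix $B$ and draw patterns $\mu,\mu'$ independently from $\pi_B$. The $\chi^2$ divergence of the true token law from the surrogate is
$$\mathbb E\exp\big(s^2\langle\mu-\theta_B,\mu'-\theta_B\rangle/\sigma^2\big)-1\le16\iota^2,$$
because the exponent has mean zero and magnitude at most $4\iota\le1$. The chain rule gives $\mathbb E\,\mathrm{KL}(\gamma\|\tilde\gamma)\le16P\iota^2$. Pinsker's inequality proves the first bound.

For the second bound, let $B$ denote the true subset. Since $\gamma-\tilde\gamma=\mathbb E[e_B-\tilde\gamma\mid X]$, for any $c\in(0,1]$ we have
$$\mathbb E\|\gamma-\tilde\gamma\|_1^2\le4\,\mathbb E(1-\tilde\gamma_B)\le4\,\mathbb E\sum_{B'\ne B}(\tilde\gamma_{B'}/\tilde\gamma_B)^c.$$
Put $v=\theta_{B'}-\theta_B$, so that $\|v\|\ge R_0\pi_{\min}$. Then
$$\log(\tilde\gamma_{B'}/\tilde\gamma_B)=\sigma^{-2}\sum_p\big(s\langle v,x_p-s\theta_B\rangle-s^2\|v\|^2/2\big).$$
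The Gaussian moment generating function and Hoeffding's lemma give
$$\log\mathbb E\big[(\tilde\gamma_{B'}/\tilde\gamma_B)^c\mid B\big]\le\frac{Ps^2\|v\|^2}{2\sigma^2}\big(-c+c^2(1+\iota)\big).$$
Choosing $c=1/(2(1+\iota))$ proves (14).

Set $\iota_*=16(M+2+2\log(PR))/(P\pi_{\min}^2)$. The hypothesis on $P$ makes $\iota_*\le1$. When $\iota\ge\iota_*$, (14) is at most $(PR)^{-2}$. The values $\bar\alpha_t$ are spaced at least $1/(2T)$ apart and $T\ge PR^2$, so the fraction of steps with $\iota<\iota_*$ is $O_\rho(\iota_*/R_0^2)$. By (13),
$$\frac1T\sum_t\omega_t\,\mathbb E\|\tilde D-D\|^2=O_\rho(P^2\iota_*^3+P^{-1})\le\varepsilon^2/16$$
when $C_\rho$ is large enough.

The nonlinear part of $\tilde D_p$ is a globally $\mathrm{poly}$-Lipschitz function of $(A^\top x_p,A^\top\bar x)$, since softmax is Lipschitz from $\ell_\infty$ to $\ell_1$ with an absolute constant. Replace these arguments by $A^\top\Pi^\top\Pi x_p$ and $A^\top\Pi^\top\Pi\bar x$, and call the result $D'$. Then
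$$\|D'-\tilde D\|\le\mathrm{poly}\cdot\|A-\Pi^\top\Pi A\|_{\rm op}\|X\|,$$
and $G=2\omega_t(D'-Z)$ is pairwise. Finally,
$$2\langle D'-Z,D-Z\rangle\ge\|D-Z\|^2-\|D'-D\|^2.$$
So $G$ has slack at most $\varepsilon^2/4$ once the constant in the proposition is large enough.

**Family (c).** Let $\Phi_p=\mathrm{KL}(\cdot\|Q_p)$ on the simplex, take $\tau\le1/12$, and define
$$\Gamma_p(v)=\ell_p+J_pv-\nabla\Phi_p^\tau(v_p).$$
Apply Lemma 5 with $y^*=m_p$ and with $\varsigma=\theta_p$ from Lemma 6. The bracket equals $\mathrm{KL}(y'\|m_p)$. It is at least $\frac12\|y'-m_p\|_1^2\ge\|y'-m_p\|^2$, because the entries of $y'-m_p$ sum to zero. Therefore
$$\langle\theta_p-\nabla\Phi_p^\tau(v_p),m_p-v_p\rangle\ge\frac{\|m_p-v_p\|^2}{1+4\tau}-\tau\|\theta_p\|^2.$$
Since $\ell+Jv=\theta-J(m-v)-\mathrm{err}$, we obtain
$$\langle\Gamma(v),m-v\rangle\ge\tfrac14\|m-v\|^2-\|\mathrm{err}\|\,\|m-v\|-\tau\|\theta\|^2\ge\tfrac18\|m-v\|^2-2\|\mathrm{err}\|^2-\tau\|\theta\|^2.$$
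Lemma 4 gives slack at most $64M^2R^6\sum_p\|J_p\|_{\rm op}^4+\tau\cdot\mathrm{poly}$. The first term is at most $\varepsilon^2/8$. So is the second, for a suitable $\tau=1/\mathrm{poly}$. ∎

### B.4 Proof of Theorem 1

Set $\Lambda=N^{C_0}$, where $C_0\ge4$ is an absolute constant chosen last. The exponents in $\mathrm{poly}$ do not depend on $C_0$.

Clipping gives $\mathcal E\le\mathrm{poly}$ for all $\Pi$ and $\Psi$. By Lemma 1, we can choose $n_0=\mathrm{poly}$ so that Proposition 2 applies outside an event that contributes at most $\varepsilon^2/4$ to $\mathbb E\,\mathcal E$. Fix $\Pi$ outside this event. Proposition 2 and Lemma 2, with $n=\mathrm{poly}$ and $C_0$ large, give a certificate $\dot f[w]$ with slack $\varepsilon^2/2$ and $\|w\|\le\Lambda^{O(M)}$.

Apply Theorem 2 with $\varepsilon_0=\varepsilon^2/4$, $L=\Lambda^{C_1M}$ for a large absolute $C_1$, and $T=\lceil r^{-2}\rceil$. Only its tail condition remains to be checked. By (8),
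$$\|\mathrm{dist}(X^0,\mathcal K)\|_{L^2}\le\mathrm{poly}\cdot e^{-\Lambda/4}.$$
On the other hand, $M\le\Lambda^{1/4}$ gives $r\ge\exp(-O(\Lambda^{1/4}\log\Lambda))$. The condition therefore holds for large $C_0$.

Adding the three contributions gives $\mathbb E\,\mathcal E(\hat\Psi)\le\varepsilon^2$. By Lemma 3 and Jensen's inequality, the expected total variation is at most $\varepsilon/4+\sqrt2\,\varepsilon\le2\varepsilon$.

The embedding dimension is $P(2d+1)n^{3M+1}$. Training uses $n_0+S$ samples and at most $ST$ network calls. All these quantities are $N^{O(M)}$. ∎

### B.5 Proof of Theorem 3

Take patterns $\pm1$ and $\rho=1$. For $B\subseteq\{2,\dots,P\}$, give the labels $y\in\{\pm1\}^P$ the law
$$2^{-P}\prod_{q\in B}(1+y_1y_q/2).$$
This is a $2$-regular tree mixture. Let $\mathbb P_B$ be the law of its forward path. If $|B|=k$, then $\mathbb P_B\ge2^{-k}\mathbb P_\emptyset$. With $s=s_t$, the first output of its Bayes denoiser is
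$$D^B=sx_1+(1-s^2)\tanh\Big(sx_1+\sum_{q\in B}u_q\Big),\qquad u_q=\operatorname{artanh}\big(\tfrac12\tanh(sx_q)\big).$$

Work in $L^2(\mathbb P_\emptyset)$, where the tokens are independent and symmetric, and $\|D^B\|\le3$. Take the part of $D^B$ that is odd in each $x_q$ with $q\in B$. As these variables tend to zero, its leading term is $(1-s^2)\tanh^{(k)}(sx_1)\prod_{q\in B}u_q$. So this part is nonzero for $0<s<1$.

Write it as $c(s)\chi_B$ with $\|\chi_B\|=1$. The norm $c(s)$ is continuous and does not depend on $B$ or $P$. Let $c_*>0$ be its minimum over $s^2\in[1/4,1/2]$. The functions $\chi_B$ are orthonormal, by oddness in a coordinate of $B\setminus B'$.

Let $\mathsf P$ be the orthogonal projection onto $\mathcal F_t\cap L^2(\mathbb P_\emptyset)$. Functions outside $L^2(\mathbb P_\emptyset)$ have infinite error and can be ignored. For $s^2\in[1/4,1/2]$,
$$\|D^B-\mathsf PD^B\|^2\ge\big(c(s)-\langle D^B,\mathsf P\chi_B\rangle\big)^2\ge c_*^2/2-9\|\mathsf P\chi_B\|^2.$$
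Bessel's inequality gives $\sum_B\|\mathsf P\chi_B\|^2\le\dim\mathcal F_t$. If this dimension is at most $\frac{c_*^2}{36}\binom{P-1}k$, the squared distance averaged over $B$ is at least $c_*^2/4$.

At least $T/8$ steps have $s_t^2\in[1/4,1/2]$, and $\omega_t\ge1$. Hence, for some $B$, every admissible denoiser has $\mathcal E\ge2^{-k}c_*^2/32$. Take $c_k=2^{-k}c_*^2/36$. ∎

## C Proof of Key Lemmas

### C.1 Proof of Lemma 1

If $d\le M$, then $\Pi^\top\Pi=I$. Otherwise, the token second moment is $\Sigma=\rho^2I+\sum_u\nu_u\mu_u\mu_u^\top$, with frequencies $\nu_u\ge1/R$. Let $\hat\Sigma$ be its empirical version. For a unit vector $v\in\ker\Pi$, Weyl's inequality gives
$$\rho^2+\sum_u\nu_u\langle v,\mu_u\rangle^2\le\lambda_{M+1}(\hat\Sigma)+\|\hat\Sigma-\Sigma\|\le\rho^2+2\|\hat\Sigma-\Sigma\|.$$
Thus $\|A-\Pi^\top\Pi A\|_{\rm op}^2\le2R\|\hat\Sigma-\Sigma\|$. Since $\mathbb E\|\hat\Sigma-\Sigma\|^2\le\mathrm{poly}/n_0$, Markov's inequality finishes the proof. ∎

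### C.2 Proof of Lemma 2

Let $h_*=1+\|X\|+\Lambda$, which bounds every $\|h_p\|$. When $\|\Psi-\Psi_0\|\le1$, the values $V_j^\top h_q$ have magnitude at most $P+h_*$. Values and logits are linear in $\Psi$, with gradient norms at most $h_*$ and $h_*^2$ respectively. The first two derivatives of softmax, from $\ell_\infty$ to $\ell_1$, are bounded by absolute constants. The product rule gives the stated $\beta$.

At $\Psi_0$, attention is uniform and $\sum_q\mathsf c_q=0$. For a direction $w=(w_j)_j$ in the query-key matrices,
$$\dot f[w]_{j,p}=\frac1P\sum_q\mathsf c_q\,h_q^\top w_jh_p.$$
Let $\zeta_i$ be the grid points. Choose $w_j$ so that
$$h_q^\top w_jh_p=\frac P{\mathsf c_q}\sum_{i,i'}\phi_i(\xi_p)\phi_{i'}(\xi_q)\big[G_{pq}(\zeta_i,\zeta_{i'})(1,x_p,z_p)\big]_j.$$
This is possible because each pair $(p,q)$ uses its own block of $w_j$, and the right side is bilinear in $h_q$ and $h_p$. Every entry of $w$ is $\mathrm{poly}$-bounded, which gives the norm bound.

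The field $\dot f[w]$ is $G$ with each $G_{pq}$ replaced by its grid interpolant. If $X,Z\in\mathcal K$, all $\xi_p$ lie in $\Omega$, so
$$\|\dot f[w]-G\|\le\mathrm{poly}/n.$$
For every $X$ and $Z\in\mathcal K$, both $\|\dot f[w]\|$ and $\|D_t(X)-Z\|$ are at most $\mathrm{poly}\cdot(1+\|X\|)$. Therefore (4) holds for $\dot f[w]$ after adding
$$\mathrm{poly}\cdot(1+\|X\|)^2\big(n^{-1}+\mathbf 1\{X\notin\mathcal K\}\big)$$
to $\delta_t(X)$. Cauchy–Schwarz and (8) bound its expectation. ∎

### C.3 Proof of Lemma 3

We adapt the information-theoretic argument of Reeves and Pfister (2025) to denoisers that depend on the path. Let $\lambda_t=\bar\alpha_t/(1-\bar\alpha_t)$ and $\mathsf e_t=\mathbb E\|X^0-D_t(X^t)\|^2$. The sequence $\mathsf e_t$ is nondecreasing. A Gaussian calculation (Kingma et al., 2021) gives
$$\mathrm{KL}\big(q(\cdot\mid X^t,X^0)\,\|\,q(\cdot\mid X^t,Z)\big)=\tfrac12(\lambda_{t-1}-\lambda_t)\|X^0-Z\|^2.$$

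For an input with finite second moment, the derivative of $I(X^0;\sqrt\lambda X^0+E)$ in $\lambda$ is half the minimum mean squared error (Guo et al., 2005). That error is nonincreasing in $\lambda$. By the Markov property,
$$I(X^0;X^{t-1}\mid X^t)=I(X^0;X^{t-1})-I(X^0;X^t)\ge\tfrac12(\lambda_{t-1}-\lambda_t)\,\mathsf e_{t-1}.$$

Given $X^t,\dots,X^T$, the true law of $X^{t-1}$ depends only on $X^t$. Its expected KL divergence from $q(\cdot\mid X^t,Z^t)$ equals
$$\tfrac12(\lambda_{t-1}-\lambda_t)\,\mathbb E\|X^0-Z^t\|^2-I(X^0;X^{t-1}\mid X^t).$$
Since $Z^t$ is a function of $X^t,\dots,X^T$, this is at most
$$\tfrac12(\lambda_{t-1}-\lambda_t)\big(\mathbb E\|Z^t-D_t\|^2+\mathsf e_t-\mathsf e_{t-1}\big).$$

For $t\ge2$, we have $\bar\alpha_{t-1}-\bar\alpha_t\le\min(2/T,1/\Lambda)$. It follows that $\lambda_{t-1}-\lambda_t\le4\omega_t/T\le4\Lambda^2/T$. Both reverse processes start from $\mathcal N(0,I)$. The chain rule and data processing give
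$$\mathrm{KL}\big(\mathrm{Law}(X^1)\,\|\,\mathrm{Law}(\hat X^1)\big)\le2\mathcal E(\Psi)+2\Lambda^2\,\mathbb E\|X^0\|^2/T.$$

Finally, $1-s_1\le1/\Lambda$ and $|\sigma_1^2/\rho^2-1|\le R^2/\Lambda\le1/2$. Conditioning on $Y$ and using the Gaussian KL formula gives $\mathrm{KL}(\mathrm{Law}(X^1)\|\mathrm{Law}(X^0))\le dPR^4/\Lambda^2$. Apply Pinsker's inequality to both bounds. ∎

### C.4 Proof of Lemma 4

For $c\perp\mathbf 1$, we have $\|\Pi Ac\|\ge\|c\|/(2R)$. So there is a linear map $\Xi':\mathbb R^M\to\mathbf 1^\perp$, of norm at most $2R$, with $\Xi'\Pi Ac=c$ on $\mathbf 1^\perp$. Put $\Xi=\Xi'\Pi$ and
$$v_p=e_1+\Xi\Big(\frac{z_p-a_tx_p}{b_t}-\mu_1\Big).$$
This is a $\mathrm{poly}$-bounded, $\mathrm{poly}$-Lipschitz function of $\xi_p$ on $\Omega$, and $\mathbf 1^\top v_p=1$. With $\Delta_p=D_t(X)_p-z_p$, equation (7) gives $\Xi\Delta_p=b_t(m_p-v_p)$.

Define the pairwise field
$$G_p=\omega_t\Big[\frac{MR^2b_t}{\kappa}\,\Xi^\top\Gamma_p(v)+2\big(a_tx_p+b_tAv_p-z_p\big)\Big].$$
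By (9), the first term in brackets has total inner product with $\Delta$ at least $MR^2b_t^2(\|m-v\|^2-\delta_t'/\kappa)$.

The second term equals $2(\Delta_p-b_tA(m_p-v_p))$. Since $\|A\|_{\rm op}^2\le MR^2$, its total inner product with $\Delta$ is at least $\|\Delta\|^2-MR^2b_t^2\|m-v\|^2$. Adding the two bounds and using $\omega_tb_t^2\le R^4$ proves (4). ∎

### C.5 Proof of Lemma 5

Convexity of $\Phi^\tau$ and the inequality $\Phi^\tau\le\Phi$ give
$$\langle\nabla\Phi^\tau(y),y-y^*\rangle\ge\Phi^\tau(y)-\Phi^\tau(y^*)\ge\Phi(y')+\frac{\|y-y'\|^2}{2\tau}-\Phi(y^*).$$
Subtract $\langle\varsigma,y-y^*\rangle$, and use $\langle\varsigma,y-y'\rangle\le\tau\|\varsigma\|^2+\|y-y'\|^2/(4\tau)$. ∎

### C.6 Proof of Lemma 6

We first show that every Potts model with $\|J\|_{\rm op}\le1/2$ satisfies $\mathrm{Cov}(e(Y))\preceq I$. We use the Gaussian decomposition of Bauerschmidt and Bodineau (2019).

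Replacing $J$ by $J'=J+I/2$ does not change the law, and $0\preceq J'\preceq I$. Let $\Theta=J'^{1/2}e(Y)+E$, with $E$ an independent standard Gaussian. Given $\Theta$, the labels are independent. Their conditional covariance matrix $C$ therefore satisfies $C\preceq I/2$. The negative log-density of $\Theta$ has Hessian $I-J'^{1/2}CJ'^{1/2}\succeq I/2$.

By the inequality of Brascamp and Lieb (1976), every smooth $\varphi$ then satisfies $\mathrm{Var}\,\varphi(\Theta)\le2\,\mathbb E\|\nabla\varphi\|^2$. For a unit vector $c$, the function $\mathbb E[\langle c,e(Y)\rangle\mid\Theta]$ has gradient $J'^{1/2}Cc$, of norm at most $1/2$. The law of total variance gives $\mathrm{Var}\langle c,e(Y)\rangle\le\frac12+\frac12=1$.

Now delete token $p$ and its interactions from the posterior Potts model, and write $\mathbb E^{(p)}$ for expectation in the remaining model. Define
$$F_p(v)=\log\mathbb E^{(p)}\exp\langle v,J_pe(Y)\rangle.$$
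Every such tilt is again a Potts model with coupling norm at most $1/2$. Hence $0\preceq\nabla^2F_p\preceq\|J_p\|_{\rm op}^2I$. Conditioning on $Y_p$ gives
$$m_p(u)\propto Q_p(u)e^{\ell_p(u)+F_p(e_u)},\qquad J_pm=\sum_um_p(u)\nabla F_p(e_u).$$
Thus $\|\nabla F_p(v)-J_pm\|\le\sqrt2\,\|J_p\|_{\rm op}^2$ throughout the simplex. Integrating from $e_1$ to $e_u$ shows that
$$\mathrm{err}_p(u):=F_p(e_u)-F_p(e_1)-\langle J_pm,e_u-e_1\rangle$$
has magnitude at most $2\|J_p\|_{\rm op}^2$. The terms that do not depend on $u$ are absorbed by the normalization. ∎
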